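\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\operatorname{err}}
\newcommand{\vol}{\operatorname{vol}}

\title{Chaining Does Not Break the Sigmoid Bottleneck:\\
A Width Threshold for Autoregressive Multi-Label Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sigmoid output layer over $n$ labels needs about $2k$ features to predict every assignment with at most $k$ active labels. Grivas, Vergari and Lopez left open whether autoregressive output layers have a similar limitation. We settle this question for classifier chains, in which each logit also receives arbitrary linear feedback from the earlier decisions. Such layers seem to have no bottleneck, since a single feature lets them output all $2^n$ assignments. We prove that once predictions must be robust, the bottleneck returns at the same width, up to an additive constant. For fixed $k$ and at most $2k-11$ features, every chain has a $k$-active assignment whose decision region has radius $e^{-\Omega(n)}$. With $2k$ features, an inverse-polynomial radius is possible without any feedback. The obstruction also limits likelihood: below the threshold, polynomially bounded feedback leaves some $k$-active assignment with probability $O(\log^6 n/n)$ on every input. Finally, we show that a simple gate removes the bottleneck at every width.
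\end{abstract}

\section{Introduction}
\label{sec:intro}

Classifier chains are a standard way to model label dependencies in Multi-Label Classification (MLC) \citep{read2011,dembczynski2010}. They decide the labels one at a time, and each binary classifier sees the earlier decisions as well as the features. They are also a natural candidate for avoiding the \emph{sigmoid bottleneck}: a plain sigmoid layer with $d$ features and $n\gg d$ labels cannot output most label assignments, whatever its input. \citet{grivas2024} call these assignments \textbf{unargmaxable}. They show that a Discrete Fourier Transform (DFT) layer with $2k+1$ features can output all assignments with at most $k$ active labels. They close by asking whether other output layers, including autoregressive ones, have unargmaxable outputs, and how to repair them if they do.

For chains the answer looks easy. One feature suffices for all $2^n$ assignments, because the chain can read the labels off its binary expansion. But this requires the encoder to produce a number with $n$ correct bits. The useful question concerns \emph{$\epsilon$-argmaxability}, which asks that an assignment be predicted on a whole ball of radius $\epsilon$. There are only $O(n^k)$ assignments with at most $k$ active labels, so even one dimension has room to give each an interval of length about $n^{-k}$. A chain has $\binom n2$ feedback weights with which to arrange this. To our knowledge, no earlier result prevents it.

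We show that it cannot be done. Let $\epsilon^*(n,k,d)$ be the best radius that a chain with $d$ features can guarantee for all these assignments. For fixed $k$ and $d$, as $n$ grows,
\begin{equation}
\label{eq:main}
\epsilon^*(n,k,d)=
\begin{cases}
e^{-\Theta(n)} & \text{if } 1\le d\le 2k-11,\\
n^{-\Theta(1)} & \text{if } d\ge 2k.
\end{cases}
\end{equation}
The second regime needs no feedback. So however large $k$ is, linear feedback saves at most ten features unless the regions become exponentially small. Below that width, sparse outputs need $\Theta(n)$ bits of precision, just as arbitrary outputs do.

Our contributions are as follows. \textbf{i)} We develop a certificate of unargmaxability that remains valid in the presence of feedback (Section~\ref{sec:certificate}). \textbf{ii)} We use it to prove the threshold \eqref{eq:main}. We also show that failures are common: when feedback and margin are polynomially related, they affect an inverse-polylogarithmic fraction of all $k$-label assignments (Theorems~\ref{thm:main} and~\ref{thm:radius}). \textbf{iii)} We deduce a bound on likelihood that does not depend on the decoding rule (Theorem~\ref{thm:prob}). \textbf{iv)} We give a gated layer with inverse-polynomial radius at every width (Proposition~\ref{prop:gate}).

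\section{Autoregressive Multi-label Classification}
\label{sec:setup}

We identify a label assignment with its set $S\subseteq[n]$ of active labels. We call it \emph{$k$-active} if $|S|\le k$, and a \emph{$k$-set} if $|S|=k$. Throughout, $n\ge2$.

\paragraph{Bottlenecked Chains.}
A \textbf{chain of width $d$} consists of a matrix $\vv W\in\R^{n\times d}$ with rows $\vv w_i$, biases $\vv b\in\R^n$, and a feedback matrix $\vv A\in\R^{n\times n}$ with $a_{ij}=0$ for $j\ge i$. For a feature vector $\vv x\in\R^d$, its logits and output distribution are
\[
z_i(\vv x,S)=\ip{\vv w_i}{\vv x}+b_i+\sum_{j\in S}a_{ij},
\qquad
P(S\mid\vv x)=\prod_{i\in S}\sigma\big(z_i(\vv x,S)\big)\prod_{i\notin S}\sigma\big(-z_i(\vv x,S)\big),
\]
where $\sigma$ is the logistic sigmoid. This is a classifier chain with logistic base classifiers, or equivalently a conditional sigmoid belief network without hidden units \citep{neal1992}. Setting $\vv A=0$ gives a plain sigmoid layer with biases.

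We place no rank constraint on $\vv A$. The definition therefore includes every linear recurrent decoder that takes one step per label, whatever its state size. Indeed, suppose that $\vv h_1=\vv U\vv x$ and $\vv h_{i+1}=\vv M_i\vv h_i+\mathbf 1[i\in S]\,\vv v_i$. Then any logit that is affine in $(\vv h_i,\vv x)$ has the form above.

\paragraph{Argmaxable Label Assignments.}
\emph{Greedy decoding} visits $i=1,\dots,n$ and activates label $i$ when its logit, given the earlier decisions, is positive. We adapt the robust notion of \citet{grivas2024} to this rule, and we fix the scale of the features.

\begin{definition}
An assignment $S$ is \textbf{$\epsilon$-argmaxable} if there is an $\vv x$ with $\|\vv x\|_2\le1$ such that greedy decoding returns $S$ on every $\vv x'$ with $\|\vv x'-\vv x\|_2\le\epsilon$. We write $\epsilon^*(n,k,d)$ for the supremum of those $\epsilon$ for which some chain of width $d$ makes all $k$-active assignments $\epsilon$-argmaxable.
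\end{definition}

Our main theorem uses a finer quantity. It counts the inactive labels that a chain fails to suppress when it activates $S$.

\begin{definition}
Let $\gamma>0$. A set $X\subseteq[n]\setminus S$ is a \textbf{$\gamma$-error set} for $S$ if $X=[n]\setminus S$, or if some $\vv x\in\R^d$ satisfies
\begin{equation}
\label{eq:margin}
z_i(\vv x,S)\ge\gamma\quad(i\in S),\qquad z_i(\vv x,S)\le-\gamma\quad(i\notin S\cup X).
\end{equation}
We write $\err_\gamma(S)$ for the smallest size of a $\gamma$-error set.
\end{definition}

Thus, for $S\neq[n]$, we have $\err_\gamma(S)=0$ exactly when some input produces $S$ with logit margin $\gamma$. The norm of $\vv x$ is unrestricted in this definition.

\subsection{What Counting Allows}

The balls of different assignments are disjoint and lie in a ball of radius $1+\epsilon$. Hence, for any decoder at all, making the $k$-active assignments $\epsilon$-argmaxable requires
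\begin{equation}
\label{eq:packing}
\binom nk\le\Big(1+\frac1\epsilon\Big)^d .
\end{equation}
For fixed $k$ and $d$ this says $\epsilon=O(n^{-k/d})$. It is the packing bound used by \citet{weller2025}. Two standard constructions give lower bounds on the radius.

\begin{proposition}
\label{prop:baselines}
(a) For $d\ge1$ we have $\epsilon^*(n,k,d)\ge2^{-n-1}$. (b) For $d\ge2k$ we have $\epsilon^*(n,k,d)\ge(2n)^{-2k}/(3\sqrt k)$, even with $\vv A=0$.
\end{proposition}

See Appendix~\ref{app:constructions} for a proof. Together with \eqref{eq:packing}, this gives all of \eqref{eq:main} except the exponential upper bound, to which we now turn.

\section{Certifying Unargmaxability under Feedback}
\label{sec:certificate}

Without feedback, a linear dependency among the rows of $\vv W$ is a certificate: its positive part and its negative part cannot both be outputs. Feedback can defeat this certificate, because the two parts feed back different amounts. We will show that, for a suitable dependency, this difference is at most $4.5$ times the contribution of a single label. We will then find five further labels that each contribute almost as much as that one. Activating them on the appropriate side cancels the difference.

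\paragraph{Setting.}
In this section $k\ge6$, $h=k-5$, $D=2h$ and $0<\gamma\le1$. The chain has width $D-1=2k-11$ and satisfies $|a_{ij}|\le1$. Every $D-1$ rows of $\vv W$ are linearly independent. For each $k$-set $S$ we fix a $(\gamma/2)$-error set $X_S$.

\subsection{Circuits}

For each $D$-set $R$ there is a unique vector $\vv c^R\in\R^n$, supported on $R$, with
\[
\sum_i c^R_i\vv w_i=0,\qquad\|\vv c^R\|_1=1,\qquad c^R_{\max R}>0 .
\]
Its entries on $R$ are all non-zero. Their signs split $R$ into $R^+$ and $R^-$, and we call $R$ \textbf{balanced} if $|R^+|=|R^-|=h$.

\begin{definition}
The \textbf{influence} of a label $j\in[n]$ on $R$ is $\phi_R(j)=\sum_ic^R_ia_{ij}$. We set
\[
T_R=\sum_{j\in R^+}\phi_R(j)-\sum_{j\in R^-}\phi_R(j),\qquad
\Phi_R=\max_{j\in R}|\phi_R(j)| .
\]
For balanced $R$, a $5$-set $Y\subseteq[n]\setminus R$ is \textbf{clean} if $R$ is disjoint from both $X_{R^+\cup Y}$ and $X_{R^-\cup Y}$.
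\end{definition}

Since feedback only travels forwards, $\phi_R(j)=0$ for $j\ge\max R$.

\begin{lemma}
\label{lem:radon}
If $R$ is balanced and $Y,Z$ are clean, then
$T_R+\sum_{j\in Y}\phi_R(j)-\sum_{j\in Z}\phi_R(j)\ge\gamma$.
\end{lemma}
\begin{proof}
For all $\vv x$ and $S$, the features cancel in the sum
\[
\sum_ic^R_i\,z_i(\vv x,S)=\ip{\vv c^R}{\vv b}+\sum_{j\in S}\phi_R(j).
\]
Take $S=R^+\cup Y$. The set $X_S$ misses $R^-$, so it is not $[n]\setminus S$, and some $\vv x$ satisfies \eqref{eq:margin} with margin $\gamma/2$ and $X=X_S$. For this $\vv x$, each term on the left is at least $|c^R_i|\gamma/2$. The sum is therefore at least $\gamma/2$. In the same way, it is at most $-\gamma/2$ for $S=R^-\cup Z$. Subtracting proves the lemma.
\end{proof}

\subsection{Most of the Feedback Cancels}

The sum $T_R$ has $D$ terms, so $T_R\le D\,\Phi_R$. The next lemma replaces $D$ by an absolute constant. This is what locates the threshold at $2k-O(1)$.

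\begin{lemma}
\label{lem:cancel}
There is an integer $N$, depending only on $k$, such that every set of $N$ labels contains a balanced $D$-set $R$ with $T_R\le4.5\,\Phi_R$.
\end{lemma}

The idea is to use Ramsey's theorem to find $D+1$ labels on which the signs alternate and the normalised influence of a label depends essentially only on its position in $R$. Then $T_R$ is a sum of differences between neighbouring positions. The dependencies on $D+1$ labels form a plane, and this allows at most two of those differences to be large. See Appendix~\ref{app:cancel} for a proof.

\subsection{Influential Labels Have Stand-ins}

\begin{definition}
A label $j\in R$ is \textbf{heavy} if $|\phi_R(j)|\ge\gamma/D$. A \textbf{stand-in} for a heavy label $j$ is a label $l>j$ such that $R$ has no element in $(j,l]$ and $|\phi_R(l)|>0.9\,|\phi_R(j)|$.
\end{definition}

\begin{lemma}
\label{lem:standin}
Let $Q=2D\cdot20^D\ln(2D/\gamma)$. For every integer $M\ge1$, at most $DMQ\,n^{D-1}$ of the $D$-sets contain a heavy label with fewer than $M$ stand-ins.
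\end{lemma}

A chain can avoid stand-ins by letting influence decay geometrically from one label to the next, as a binary expansion does. The lemma says that this can go on for only $O_k(\ln(2/\gamma))$ steps. See Appendix~\ref{app:standin} for a proof.

\section{The Width Threshold for $k$-Active MLC}
\label{sec:threshold}

\subsection{Narrow Chains Make Many Errors}

We now combine the three lemmas. The result assumes no bound on $\vv W$, $\vv b$ or the features.

\begin{theorem}
\label{thm:main}
For every $k\ge6$ there is a constant $C_k$ with the following property. Consider a chain of width $d\le2k-11$ with $|a_{ij}|\le B$. Let $0<\gamma\le B$ and $L=\ln(2B/\gamma)$. If $n\ge C_kL$, then
\[
\binom nk^{-1}\sum_{|S|=k}\err_\gamma(S)\ \ge\ \frac{n}{C_kL^5}.
\]
In particular, at least a fraction $1/(C_kL^5)$ of all $k$-sets cannot be produced with margin $\gamma$.
\end{theorem}

\begin{proof}
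\emph{Reduction.} Dividing all logits and $\gamma$ by $B$, we may assume $B=1$. Adding zero columns to $\vv W$, we may assume $d=2k-11$. For each $k$-set $S$ fix a smallest $\gamma$-error set $X_S$ and, if $X_S\ne[n]\setminus S$, an input that witnesses it. There are finitely many such inputs. We can therefore perturb $\vv W$ so that every $d$ rows are independent while their logits move by at most $\gamma/2$. We are now in the setting of Section~\ref{sec:certificate}. Let $E$ be the average of $|X_S|$, and put
\[
m=\lfloor n/2\rfloor,\qquad
\kappa=(3D)^{-D}\binom ND^{-1},\qquad
M=\Big\lfloor\frac{\kappa n}{2DQ}\Big\rfloor .
\]
We have $Q=O_k(L)$ and $L\ge\ln2$. So for large enough $C_k$, the hypothesis $n\ge C_kL$ gives $m\ge\max(N,k)$ and $M\ge10$. It follows that $\kappa n/(4DQ)\le M\le n/2$.

\emph{Choosing circuits.} Apply Lemma~\ref{lem:cancel} to every $N$-subset of $[m]$. By double counting, at least $\binom mD/\binom ND\ge\kappa n^D$ balanced sets $R\subseteq[m]$ satisfy $T_R\le4.5\,\Phi_R$. By Lemma~\ref{lem:standin}, at most $\kappa n^D/2$ of them contain a heavy label with fewer than $M$ stand-ins. Let $\mathcal R$ consist of the others, so that $|\mathcal R|\ge\kappa n^D/2$.

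\emph{Each $R\in\mathcal R$ has at least $(M/10)^5$ unclean $5$-sets.} Suppose not. Since $\binom t5\ge(t/5)^5$ for $t\ge5$, every set of at least $M/2$ labels outside $R$ then contains a clean $5$-set. In particular, there is a clean $Y_0$ among the labels above $m$, all of which have influence zero. Lemma~\ref{lem:radon} with $Y=Z=Y_0$ gives $T_R\ge\gamma$, and so $\Phi_R\ge\gamma/D$.

A label of $R$ that attains $\Phi_R$ is therefore heavy, and has at least $M$ stand-ins. At least $M/2$ of these have influences of the same sign, and among them is a clean $5$-set $Y_1$. Apply Lemma~\ref{lem:radon} with $(Y,Z)=(Y_1,Y_0)$ if that sign is negative, and with $(Y,Z)=(Y_0,Y_1)$ if it is positive. In both cases
\[
T_R\ \ge\ \gamma+\sum_{l\in Y_1}|\phi_R(l)|\ >\ 5\cdot0.9\,\Phi_R=4.5\,\Phi_R ,
\]
which contradicts $R\in\mathcal R$.

\emph{Counting.} Consider the pairs $(R,Y)$ in which $R$ is balanced and $Y$ is unclean. If $R$ meets $X_{R^+\cup Y}$, the pair is determined by the set $S=R^+\cup Y$, its subset $Y$, one label of $R^-\cap X_S$, and the other $h-1$ labels of $R^-$. The case in which $R$ meets $X_{R^-\cup Y}$ is symmetric. The number of pairs is thus at most
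\[
2\binom nk\binom k5E\,n^{h-1}\le2E\,n^{D+4}.
\]
By the previous step it is at least $(\kappa n^D/2)(M/10)^5$. Hence
\[
E\ \ge\ \frac\kappa4\Big(\frac{\kappa}{40DQ}\Big)^5n ,
\]
which is the claimed bound. The last statement follows because $\err_\gamma(S)\le n$.
\end{proof}

\subsection{Radius and Likelihood}

Our first consequence completes the proof of \eqref{eq:main}. It assumes no bound on any parameter.

\begin{theorem}
\label{thm:radius}
If $1\le d\le2k-11$ and $n\ge k$, then
$\ 2^{-n-1}\le\epsilon^*(n,k,d)\le4e^{-n/C_k}$.
\end{theorem}
\begin{proof}
The lower bound is Proposition~\ref{prop:baselines}(a). Suppose that all $k$-active assignments are $\epsilon$-argmaxable. Their balls are disjoint, so $\epsilon\le1$.

The assignments $\emptyset$ and $\{i\}$ agree before label $i$, and both are decoded at points of the unit ball. So $\ip{\vv w_i}{\vv x}+b_i$ takes both a positive and a non-positive value on that ball. This gives $\vv w_i\ne0$ and $|b_i|\le\|\vv w_i\|_2$. For $j<i$, the assignments $\{j\}$ and $\{j,i\}$ similarly give $|b_i+a_{ij}|\le\|\vv w_i\|_2$. Hence $|a_{ij}|\le2\|\vv w_i\|_2$.

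Divide the $i$-th logit by $2\|\vv w_i\|_2$. Now $|a_{ij}|\le1$, and the centre of each ball has logit margin at least $\epsilon/2$. So $\err_{\epsilon/2}(S)=0$ for every $k$-set, and Theorem~\ref{thm:main} forces $n<C_k\ln(4/\epsilon)$.
\end{proof}

The second consequence concerns the distribution itself, and hence sampling and the cross-entropy loss.

\begin{theorem}
\label{thm:prob}
For every $k\ge6$ there is a constant $C'_k$ with the following property. Consider a chain of width $1\le d\le2k-11$ with $|a_{ij}|\le B$, where $B\ge2$. Let $k_0=\lceil(d+11)/2\rceil$, so that $k_0\le k$. Then some $k$-active assignment $S$ has
\[
\sup_{\vv x\in\R^d}P(S\mid\vv x)\ \le\ \Big(\frac{C'_k\,(\ln B)^5\ln n}{n}\Big)^{\lfloor k/k_0\rfloor}.
\]
\end{theorem}

See Appendix~\ref{app:prob} for a proof. In contrast, at width $2k$ we can scale up the layer of Proposition~\ref{prop:baselines}(b) and give each $k$-active assignment probability arbitrarily close to one on its own input, with $\vv A=0$.

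\paragraph{Exact Search Is Not a Remedy.}
One might replace greedy decoding by a search for the most probable assignment. Formally, this does make everything argmaxable: in Appendix~\ref{app:mode} we build a chain of width one in which each $k$-active assignment is the unique mode on an interval of inverse-polynomial length. But that chain is almost uniform over the $2^n$ outputs. Theorem~\ref{thm:prob} shows that with polynomially bounded feedback, some of the modes of a narrow chain must have vanishing probability.

\subsection{Gated Layers}

The certificate works because a label has the same influence whichever other labels are active. To escape it, we let each emitted label rescale the state.

The \textbf{gated layer} has a state $\vv h\in\R^d$, initialised to $(\vv 1+\sqrt d\,\vv x)/2$. It visits the labels in order and gives label $i$ the logit $i/(n+1)-h_1$. If the label is inactive, the state is unchanged. If it is active, then
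\[
\vv h\ \leftarrow\ \big(h_2,\dots,h_d,\ (n+1)h_1-(i-1)\big).
\]
The layer stops after $k$ activations. It has no trainable parameters.

\begin{proposition}
\label{prop:gate}
For every $d\ge1$, the gated layer makes all $k$-active assignments $\epsilon$-argmaxable with $\epsilon=(n+1)^{-\lceil k/d\rceil}/(2\sqrt d)$.
\end{proposition}

See Appendix~\ref{app:constructions} for a proof. When $d$ divides $k$, this matches \eqref{eq:packing} up to a factor that depends only on $k$. The gated layer is an affine recurrence that takes one step per \emph{emitted} label, which is the schedule followed by sequence-to-sequence taggers \citep{simig2022,kementchedjhieva2023}. By Theorem~\ref{thm:radius}, an affine recurrence that takes one step per \emph{candidate} label is exponentially worse, even with an unlimited state. Table~\ref{tab:summary} collects the bounds.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
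\toprule
Output layer & $1\le d\le2k-11$ & $d\ge2k$\\
\midrule
No feedback & unargmaxable outputs & $n^{-\Theta(1)}$\\
Linear feedback & $e^{-\Theta(n)}$ & $n^{-\Theta(1)}$\\
Gated feedback & $n^{-\Theta(1)}$ & $n^{-\Theta(1)}$\\
\bottomrule
\end{tabular}
\caption{Best guaranteed radius for all $k$-active assignments, for fixed $k,d$ and large $n$.}
\label{tab:summary}
\end{table}

\section{Related Work}

\paragraph{Width and Margin without Feedback.}
The polynomial construction behind the width $2k+1$ goes back to \citet{alon1985}. \citet{grivas2024} turned it into the DFT layer and observed that its regions can be very small. This width is necessary for bias-free layers with large $n$ \citep{alon2016}; see also \citet{wang2026}. In retrieval, \citet{weller2025} bound the margin by packing. \citet{bangachev2026} sharpen that bound, show that width $\Theta(k\log(n/k))$ is necessary and sufficient for the best possible order of margin, and analyse the margin of the polynomial construction. Proposition~\ref{prop:baselines}(b) is a version of their analysis. These works concern $\vv A=0$. Their sign-rank bounds fail for chains, by Proposition~\ref{prop:baselines}(a), and their upper bounds on the margin are inverse polynomial in $n$ for fixed $k$. Theorem~\ref{thm:radius} gives an exponential bound for the larger class.

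\paragraph{Precision and Weight Size.}
Reading digits out of a real number is a classical device for recurrent networks \citep{siegelmann1995}, and \citet{doronarad2026} use it to bound the VC dimension of autoregressive threshold functions from below. Propositions~\ref{prop:baselines}(a) and~\ref{prop:gate} are instances of it. Exponential lower bounds on weights are known for particular threshold functions of a \emph{given} input encoding \citep{beigel1994,hastad1994}. Here the input for each assignment is chosen freely, so the bound must hold for every encoder.

\paragraph{Tools.}
Using Ramsey's theorem to extract a configuration with alternating dependencies is standard in discrete geometry \citep{matousek2002}. The volume argument behind Lemma~\ref{lem:standin} is a variant of the one that bounds the eluder dimension of linear functions \citep{russo2013}. We are not aware of earlier versions of Lemma~\ref{lem:cancel} or of the use of stand-ins to cancel feedback.

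\section{Discussion and Conclusion}

Counting outputs suggests that classifier chains are free of the sigmoid bottleneck. We have shown that they inherit it: at sub-exponential precision, they need the width of the DFT layer up to an additive constant. A decoder whose update is gated by its own decisions does not have this limitation.

Our result is asymptotic. The constant $C_k$ comes from a hypergraph Ramsey number, so it gives no numerical bound at current vocabulary sizes. We also leave the ten widths $2k-10,\dots,2k-1$ undecided, and we do not treat the label-partitioning and input-dependent layers that \citet{grivas2024} list alongside autoregressive ones. A natural next question is how much nonlinearity a decoder needs. If the feedback is a polynomial of degree $m$ in the earlier decisions, is the threshold still at least $2k-O(m)$?

\begin{thebibliography}{99}
\bibitem[Alon et~al.(1985)]{alon1985}
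N.~Alon, P.~Frankl and V.~R\"odl. Geometrical realization of set systems and probabilistic communication complexity. In \emph{FOCS}, 1985.

\bibitem[Alon et~al.(2016)]{alon2016}
N.~Alon, S.~Moran and A.~Yehudayoff. Sign rank versus VC dimension. In \emph{COLT}, 2016.

\bibitem[Bangachev et~al.(2026)]{bangachev2026}
K.~Bangachev, G.~Bresler, J.~Kogan and Y.~Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

\bibitem[Beigel(1994)]{beigel1994}
R.~Beigel. Perceptrons, PP, and the polynomial hierarchy. \emph{Computational Complexity}, 4, 1994.

\bibitem[Dembczy\'nski et~al.(2010)]{dembczynski2010}
K.~Dembczy\'nski, W.~Cheng and E.~H\"ullermeier. Bayes optimal multilabel classification via probabilistic classifier chains. In \emph{ICML}, 2010.

\bibitem[Doron-Arad et~al.(2026)]{doronarad2026}
I.~Doron-Arad, I.~Mehalel and E.~Mossel. On the VC dimension of autoregressive linear threshold functions. arXiv:2610.36970, 2026.

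\bibitem[Grivas et~al.(2024)]{grivas2024}
A.~Grivas, A.~Vergari and A.~Lopez. Taming the sigmoid bottleneck: Provably argmaxable sparse multi-label classification. In \emph{AAAI}, 2024. arXiv:2310.10443.

\bibitem[H{\aa}stad(1994)]{hastad1994}
J.~H{\aa}stad. On the size of weights for threshold gates. \emph{SIAM Journal on Discrete Mathematics}, 7, 1994.

\bibitem[Kementchedjhieva and Chalkidis(2023)]{kementchedjhieva2023}
Y.~Kementchedjhieva and I.~Chalkidis. An exploration of encoder-decoder approaches to multi-label classification for legal and biomedical text. In \emph{Findings of ACL}, 2023.

\bibitem[Matou\v{s}ek(2002)]{matousek2002}
J.~Matou\v{s}ek. \emph{Lectures on Discrete Geometry}. Springer, 2002.

\bibitem[Neal(1992)]{neal1992}
R.~M. Neal. Connectionist learning of belief networks. \emph{Artificial Intelligence}, 56, 1992.

\bibitem[Ramsey(1930)]{ramsey1930}
F.~P. Ramsey. On a problem of formal logic. \emph{Proceedings of the London Mathematical Society}, 30, 1930.

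\bibitem[Read et~al.(2011)]{read2011}
J.~Read, B.~Pfahringer, G.~Holmes and E.~Frank. Classifier chains for multi-label classification. \emph{Machine Learning}, 85, 2011.

\bibitem[Russo and Van~Roy(2013)]{russo2013}
D.~Russo and B.~Van~Roy. Eluder dimension and the sample complexity of optimistic exploration. In \emph{NeurIPS}, 2013.

\bibitem[Siegelmann and Sontag(1995)]{siegelmann1995}
H.~T. Siegelmann and E.~D. Sontag. On the computational power of neural nets. \emph{Journal of Computer and System Sciences}, 50, 1995.

\bibitem[Simig et~al.(2022)]{simig2022}
D.~Simig et al. Open vocabulary extreme classification using generative models. In \emph{Findings of ACL}, 2022.

\bibitem[Wang et~al.(2026)]{wang2026}
Z.~Wang, H.~Yin, L.~Liu, H.~Tong, Y.~Song, G.~Wong and S.~See. $\R^{2k}$ is theoretically large enough for embedding-based top-$k$ retrieval. arXiv:2601.20844, 2026.

\bibitem[Weller et~al.(2025)]{weller2025}
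O.~Weller, M.~Boratko, I.~Naim and J.~Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.
\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Lemma~\ref{lem:cancel}}
\label{app:cancel}

We use the finite Ramsey theorem \citep{ramsey1930}. For all positive integers $r,s,q$ there is an $N$ such that every colouring of the $r$-subsets of an $N$-set with $q$ colours has an $s$-subset whose $r$-subsets all have the same colour.

\begin{proof}
Let $\eta=1/(8h)$, and partition $[-1,1]$ into $16h$ intervals of length $\eta$. For $R=\{j_1<\dots<j_D\}$ define $f^R_r=\phi_R(j_r)/\Phi_R$, with $f^R_r=0$ if $\Phi_R=0$. We use two colourings.
\begin{itemize}
\item Colour each $(D-1)$-set by the sign of the determinant of its rows of $\vv W$, taken in increasing order.
\item Colour each $D$-set $R$ by the list of intervals that contain $f^R_1,\dots,f^R_D$.
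\end{itemize}
Apply Ramsey's theorem twice. For a suitable $N=N(k)$, every $N$-set contains a set $U=\{i_1<\dots<i_{D+1}\}$ on which both colourings are constant.

Let $R=\{j_1<\dots<j_D\}\subset U$. By Cramer's rule, $c^R_{j_r}$ is proportional to $(-1)^r$ times the determinant of the rows in $R\setminus\{j_r\}$. So the signs of $\vv c^R$ alternate. As $D$ is even, $R$ is balanced and $R^+$ occupies the even positions. If $\Phi_R=0$ for some such $R$, then $T_R=0$ and we are done. Assume otherwise.

For $s=0,\dots,h$ let $R_s=U\setminus\{i_{2s+1}\}$. Write $f=f^{R_0}$ and $\delta_p=f_{2p}-f_{2p-1}$, so that
\[
T_{R_0}/\Phi_{R_0}=\sum_{p=1}^h\delta_p,\qquad|\delta_p|\le2 .
\]
Define $V_s\in\R^h$ by $V_s(p)=\phi_{R_s}(i_{2p})/\Phi_{R_s}$. The dependencies supported on $U$ form a space of dimension $(D+1)-(D-1)=2$. Each $V_s$ lies in the image of this space under the linear map $\vv c\mapsto(\sum_ic_i\,a_{i,i_{2p}})_{p\le h}$. Hence the $h\times h$ matrix
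\[
\Delta_{sp}=V_s(p)-V_{s-1}(p),\qquad1\le s,p\le h,
\]
has rank at most two.

In $R_s$, the label $i_{2p}$ has position $2p$ if $p\le s$ and position $2p-1$ if $p>s$. For $p\ne s$ it has the same position in $R_s$ and $R_{s-1}$. These sets have the same colour, so $|\Delta_{sp}|\le\eta$. For $p=s$ the two positions are $2p$ and $2p-1$, so $|\Delta_{pp}-\delta_p|\le2\eta$.

Suppose that three indices $p$ had $|\delta_p|>4\eta$. The corresponding $3\times3$ principal submatrix of $\Delta$ would be strictly diagonally dominant, and therefore invertible. This contradicts the rank bound. So there are at most two such indices, and $\sum_p\delta_p\le2+2+4\eta h=4.5$.
\end{proof}

\subsection{Lemma~\ref{lem:standin}}
\label{app:standin}

We first bound the size of a low-rank matrix in which each diagonal entry dominates the entries to its right.

\begin{lemma}
\label{lem:volume}
Let $0<\alpha\le1$. Let $\vv u_1,\dots,\vv u_q,\vv v_1,\dots,\vv v_q\in\R^D$ satisfy $\|\vv u_j\|_1\le1$ and $\|\vv v_j\|_\infty\le1$. Suppose that $\mu_j:=|\ip{\vv u_j}{\vv v_j}|\ge\alpha$ for all $j$, and that $|\ip{\vv u_j}{\vv v_l}|\le0.9\,\mu_j$ for all $l>j$. Then $q\le2D\cdot20^D\ln(2/\alpha)$.
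\end{lemma}
\begin{proof}
For $1\le j\le q+1$, let $K_j$ be the convex hull of the cube $[-0.9\alpha,0.9\alpha]^D$ and the points $\pm\vv v_l$ with $l\ge j$. Fix $j\le q$. On $K_{j+1}$ we have $|\ip{\vv u_j}{\cdot}|\le0.9\,\mu_j$. The set $\frac{19}{20}\vv v_j+\frac1{20}K_{j+1}$ lies in $K_j$, and on it $|\ip{\vv u_j}{\cdot}|\ge(0.95-0.045)\mu_j>0.9\,\mu_j$. It is therefore disjoint from $K_{j+1}$, which gives
\[
\vol K_j\ge(1+20^{-D})\vol K_{j+1}.
\]
Since $K_1\subseteq[-1,1]^D$, we obtain $(1+20^{-D})^q\le(0.9\alpha)^{-D}$. Take logarithms and use $\ln(1+t)\ge t/2$ for $0\le t\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:standin}]
Fix a set $G$ of $D-1$ labels. It splits the other labels into at most $D$ intervals. Fix one of them, $I$, and let $G'$ be the part of $G$ that lies after $I$. For $j\in I$ define
\[
\vv u_j=\big(c^{G\cup\{j\}}_i\big)_{i\in G'},\qquad\vv v_j=(a_{ij})_{i\in G'},
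\]
padded with zeros to length $D$. Then $\|\vv u_j\|_1\le1$ and $\|\vv v_j\|_\infty\le1$. Because $a_{il}=0$ for $i\le l$, we have
\[
\phi_{G\cup\{j\}}(l)=\ip{\vv u_j}{\vv v_l}\qquad\text{for all }j\le l\text{ in }I .
\]

Let $J$ be the set of $j\in I$ that are heavy in $G\cup\{j\}$ and have fewer than $M$ stand-ins there. Repeatedly select the smallest remaining element of $J$, and delete it together with its stand-ins. Each round deletes at most $M$ labels, so we select at least $|J|/M$. No selected label is a stand-in for an earlier one. The selected labels therefore satisfy Lemma~\ref{lem:volume} with $\alpha=\gamma/D$, and $|J|\le MQ$. Summing over at most $n^{D-1}$ choices of $G$ and $D$ choices of $I$ proves the lemma.
\end{proof}

\subsection{Theorem~\ref{thm:prob}}
\label{app:prob}

\begin{proof}
We first find a $k_0$-active assignment whose probability is $O_k((\ln B)^5\ln n/n)$ on every input. Note that $k_0\ge6$ and $d\le2k_0-11$. Let $L=\ln(2B)\le2\ln B$. If $n<C_{k_0}L$, the bound exceeds one for a suitable constant, so assume $n\ge C_{k_0}L$. Put
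\[
p=\tfrac12\min_{|S|=k_0}\ \sup_{\vv x}P(S\mid\vv x)\ \in\ (0,\tfrac12].
\]
For each $k_0$-set $S$ choose $\vv x$ with $P(S\mid\vv x)\ge p$, and write $z_i=z_i(\vv x,S)$. For $i\in S$ we have $e^{z_i}\ge\sigma(z_i)\ge p$, so $z_i\ge\ln p$. For the inactive labels we have
\[
\sum_{i\notin S}\ln(1+e^{z_i})\le\ln(1/p).
\]
A label with $z_i>\ln p-2$ contributes at least $p/(2e^2)\ge p/15$ to this sum. So there are at most $15\ln(1/p)/p$ such inactive labels.

Add $1-\ln p$ to every bias. The new chain has the same feedback, and $\err_1(S)\le15\ln(1/p)/p$ for every $k_0$-set. Theorem~\ref{thm:main} gives
\[
\frac{15\ln(1/p)}p\ \ge\ \frac n{C_{k_0}L^5}.
\]
Either $p<1/n$, or $\ln(1/p)\le\ln n$ and so $p\le15\,C_{k_0}L^5\ln n/n$. This proves the first step.

Now let $r=\lfloor k/k_0\rfloor$. By enlarging $C'_k$ we may assume $n\ge2k$. Split the labels into $r$ consecutive blocks, each of size at least $\max(2,n/(2k))$. Once the assignment on the earlier blocks is fixed, the conditional distribution of the next block is a chain of width $d$ with feedback bounded by $B$, since the earlier labels only shift its biases. Choose a $k_0$-active assignment in each block in turn, using the first step. Their union is $k$-active, and on every input its probability is the product of the $r$ conditional probabilities.
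\end{proof}

\subsection{Propositions~\ref{prop:baselines} and~\ref{prop:gate}}
\label{app:constructions}

\begin{proof}[Proof of Proposition~\ref{prop:baselines}]
Extra features can be ignored, so it suffices to treat $d=1$ and $d=2k$.

(a) Let $s_j=1$ for $j\in S$ and $s_j=-1$ otherwise. The logits $z_i=x-\sum_{j<i}s_j2^{-j}$ define a chain. At $x=\sum_{j\le n}s_j2^{-j}$ we have $s_iz_i\ge2^{-n}$ for all $i$.

(b) Let $t_i=i/n$, $\vv w_i=4^k(1,t_i,\dots,t_i^{2k-1})$ and $b_i=-t_i^{2k}$. For $|S|\le k$, the monic polynomial
\[
g(t)=t^{2(k-|S|)}\prod_{j\in S}(t-t_j)^2
\]
has $g(t_i)=0$ for $i\in S$ and $g(t_i)\ge n^{-2k}$ otherwise. The absolute values of its non-leading coefficients sum to at most $4^k-1$. So some $\vv x$ with $\|\vv x\|_2\le1$ gives $z_i=\frac12n^{-2k}-g(t_i)$ for all $i$. These logits have the correct signs and magnitude at least $\frac12n^{-2k}$. The claim follows from $\|\vv w_i\|_2\le4^k\sqrt{2k}$.
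\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gate}]
Let $S=\{j_1<\dots<j_s\}$ and $q=\lceil k/d\rceil$. Form the string $(j_1-1,\dots,j_s-1,n,\dots,n)$ of $dq$ digits in base $n+1$, and deal its digits in turn to the $d$ coordinates. The initial states whose coordinates begin with these digits contain an open cube in $[0,1]^d$ of side $(n+1)^{-q}$.

Start from a state in this cube. Each update removes the leading digit of $h_1$ and rotates the coordinates. So after $t-1$ correct activations, the leading digit of $h_1$ is the $t$-th digit of the string. If $t\le s$, then $j_t-1<(n+1)h_1<j_t$, and the next label with a positive logit is $j_t$. If $t=s+1\le k$, then $(n+1)h_1>n$, and no further logit is positive. If $s=k$, the layer stops by definition. In each case the output is $S$.

The corresponding inputs $\vv x$ form an open cube of side $2(n+1)^{-q}/\sqrt d$ inside the unit ball. It contains a closed ball of the stated radius.
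\end{proof}

\section{Exact Modes at Width One}
\label{app:mode}

We construct the chain mentioned in Section~\ref{sec:threshold}. Choose integers $\beta_1,\dots,\beta_n\in[1,n^{2k}]$ whose sums over $k$-active sets are distinct. This can be done greedily, since each step excludes at most $n^{2k-1}$ values. Let
\[
H=k(k+1)n^{2k},\qquad w_i=(kn^{2k}+\beta_i)/H,\qquad w(S)=\sum_{i\in S}w_i .
\]
If $S$ is $k$-active, then $0\le w(S)\le1$, and $|w(S)-w(S')|\ge1/H$ for every other $S'\subseteq[n]$. For $|S'|=|S|$ this holds by the choice of the $\beta_i$. Otherwise the larger set has the larger sum.

For $\zeta>0$ consider the chain
\[
z_i(x,S)=\zeta\,w_i\Big(x-\sum_{j\in S,\ j<i}w_j-\frac12\sum_{j\ge i}w_j\Big).
\]
Expanding $\ln\sigma(t)=-\ln2+t/2+O(t^2)$ gives, uniformly over all $S\subseteq[n]$ and $|x|\le2$,
\[
\ln P(S\mid x)=\psi_\zeta(x)-\frac\zeta2\big(x-w(S)\big)^2+O(\zeta^2)\qquad(\zeta\to0),
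\]
where $\psi_\zeta$ does not depend on $S$. For small $\zeta$, each $k$-active $S$ is therefore the unique mode whenever $|x-w(S)|\le1/(3H)$. As $\zeta\to0$, its probability tends to $2^{-n}$.

\end{document}
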